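\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\nn}{\mathbb{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Crossings of plug-in diversity profiles]
{Crossings of plug-in diversity profiles on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two independent samples of size $n$ are drawn from one distribution on a
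countably infinite alphabet. We count the orders at which their plug-in Hill
numbers, or equivalently their R\'enyi or Tsallis entropies, coincide. For every
distribution, this number is at most $(1+o(1))\pi^{-1}\sqrt{(\log n)/2}$ with
probability tending to one, and the constant is sharp. Under a mild gap
condition, the number is approximated by an explicit integral. It is asymptotic
to $\pi^{-1}\log\log n$ for both geometric and Zipf distributions, whereas
intermediate tails produce every power $(\log n)^b$ with $0<b<1/2$.
\end{abstract}

\maketitle

\section{Introduction}
Whether one community is more diverse than another depends on how much weight is
given to its rare species. For this reason, ecologists and linguists often report
a whole family of indices. Hill \cite{Hill} introduced the effective number of
species of order $\alpha$, whose graph as a function of $\alpha$ is called the
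diversity profile. Patil and Taillie \cite{PT} and T\'othm\'er\'esz \cite{To}
used such families to order communities, two communities being non-comparable
when their profiles cross. Leinster \cite[Section 4.3]{Le} remarked that there is
no bound on the number of crossings in principle, although profiles obtained from
data typically cross at most once.

In practice a profile is computed from sample proportions, so each of its points
is a plug-in estimator. On countable alphabets, these estimators have been
studied one order at a time. Grabchak and Zhang \cite{GZ} gave conditions for
their asymptotic normality. Yu and Miao \cite{YM} proved the moderate deviation
principle for Tsallis entropy, R\'enyi entropy and the Hill number of a fixed
order $\alpha>3/2$, by reducing all three to the same power sum, and in
\cite{YM2} they obtained Berry--Esseen bounds. Gerlach et al.\ \cite{GFA}
described how the bias and the variance depend on the order under Zipf's law.
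These results leave open a question about the profile as a whole: if two samples
come from the \emph{same} community, how many times do their profiles cross?
Every such crossing is due to sampling error alone. We are not aware of earlier
work on this question.

The closest results concern real zeros of random functions. Kac \cite{Kac}
found the expected number of real zeros of a Gaussian polynomial, and Edelman and
Kostlan \cite{EK} expressed such expectations as lengths of spherical curves.
Do et al.\ \cite{DNV} treated independent coefficients of polynomial growth, and
Nguyen \cite{Ng} determined the order of the variance in that model. Aymone et
al.\ \cite{AFM} counted the real zeros of Gaussian Dirichlet series, and Jindal
et al.\ \cite{JPSZ} proved a square-root bound for sparse Gaussian polynomials.
In all these models the coefficients are independent and the exponents are fixed.
In our problem the exponents are random, discrete and dependent, they come from
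an arbitrary distribution, and the terms due to rare letters can cancel exactly.

In this paper we find the asymptotic number of crossings and its sharp upper
bound over all distributions. Section 2 contains the statements. Section 3
applies them to Zipf, geometric, Weibull and lognormal-type distributions, and
constructs an extremal distribution. Section 4 is devoted to the proofs.

\section{Main results}
Fix a distribution $\mathbf P=\{p_k,k\ge1\}$ on an alphabet
$\mathcal A=\{a_k,k\ge1\}$, labelled so that $p_1\ge p_2\ge\cdots>0$. Take two
independent samples of size $n$ from $\mathbf P$, and let $N_k$ and $M_k$ be the
numbers of occurrences of $a_k$ in them. Put $\hat p_k=N_k/n$ and
$\hat q_k=M_k/n$. For $\alpha\neq1$, the plug-in estimators of Tsallis entropy,
R\'enyi entropy and the Hill number from the first sample are
$$
\frac{\hat h_\alpha-1}{1-\alpha},\qquad \frac{\log\hat h_\alpha}{1-\alpha},\qquad
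\hat h_\alpha^{1/(1-\alpha)},\qquad\text{where}\quad
\hat h_\alpha=\sum_{k=1}^\infty\hat p_k^{\,\alpha}.
$$
Hence, for each of the three families, the number of crossings is
$$
Z_n=\#\Big\{\alpha\in(0,\infty)\setminus\{1\}:\
\sum_{k=1}^\infty\hat p_k^{\,\alpha}=\sum_{k=1}^\infty\hat q_k^{\,\alpha}\Big\}.
$$
To describe it, let
$$
\lambda_k=np_k,\qquad y_k=\log(\lambda_k\vee1),\qquad
w_k=\lambda_k\wedge\lambda_k^{-1},
$$
$$
V_n(x)=\sum_{k=1}^\infty w_ke^{2xy_k}
=\sum_{\lambda_k\ge1}\lambda_k^{2x-1}+\sum_{\lambda_k<1}\lambda_k .
$$
Let $v_n(x)=\frac14(\log V_n)''(x)$. This is the variance of $y_k$ when $k$ is
chosen with probability $w_ke^{2xy_k}/V_n(x)$. Define
$$
\ell_n=\frac1\pi\int_0^1\sqrt{v_n(x)}\,dx .
$$

We begin with distributions whose probabilities have no very large gaps.
\begin{thm}\label{thm1}
Suppose that
\begin{equation}\label{gap}
\log\frac{p_k}{p_{k+1}}=O\Big(\log\log\frac1{p_k}\Big)\quad\text{as } k\to\infty.
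\end{equation}
Then
$$
Z_n=\ell_n+O_\pp\Big(\sqrt{\ell_n}\,\log\log n+(\log\log n)^6\Big).
$$
\end{thm}

\begin{rem}
Condition \eqref{gap} holds if $p_k/p_{k+1}$ is bounded, and also for Poisson
distributions. It does not restrict how heavy the tail is. It serves only to
exclude an exact cancellation between the rare letters of the two samples.
\end{rem}

The second result requires no condition on the distribution.
\begin{thm}\label{thm2}
{\rm(i)} For every $\mathbf P$ and every $\varepsilon>0$,
$$
\lim_{n\to\infty}\pp\Big(Z_n>\frac{1+\varepsilon}{\pi\sqrt2}\sqrt{\log n}\Big)=0.
$$

{\rm(ii)} There is a distribution $\mathbf P$ for which
$Z_n/\sqrt{\log n}\to1/(\pi\sqrt2)$ in probability along a subsequence.

{\rm(iii)} For every $\mathbf P$, there is a subsequence along which
$Z_n/\sqrt{\log n}\to0$ in probability.
\end{thm}

\begin{rem}
By (ii), the constant in (i) is best possible. By (iii), the passage to a
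subsequence in (ii) cannot be avoided. For comparison, Descartes' rule of signs
gives only $Z_n=O(\sqrt n)$ for distinct profiles, since a sample has
$O(\sqrt n)$ distinct counts.
\end{rem}

For the standard models $\ell_n$ is of order $\log\log n$, and a smaller error
term is needed.
\begin{thm}\label{thm3}
Let $\rho\in[0,1)$, $\kappa>0$ and $U(s)=\sum_{k:\,p_k\ge e^{-s}}p_k^\rho$.
Suppose that, for some $c_0>0$,
\begin{equation}\label{reg}
\lim_{u\to\infty}\frac{U(s+u)-U(s)}{(s+u)^\kappa-s^\kappa}=c_0
\quad\text{uniformly in } s\ge0 .
\end{equation}
Then
$$
Z_n=\ell_n+O_\pp\big(\sqrt{\log\log n}\big)\quad\text{and}\quad
\ell_n\sim\frac{1+\sqrt\kappa}{2\pi}\log\log n .
$$
Moreover, if $\alpha_*=(1+\rho)/2$, then for every $\eta>0$ the number of
crossings with $|\alpha-\alpha_*|>\eta$ is $O_\pp(1)$.
\end{thm}

\begin{cor}\label{cor1}
If \eqref{reg} holds, then with probability tending to one each of the two
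samples has a strictly larger Hill number than the other at some order.
\end{cor}

\begin{rem}
The same constant $(1+\sqrt\kappa)/(2\pi)$ governs the positive zeros of the
polynomials in \cite{DNV}, with $\log n$ here in the role of the degree. The part
$\sqrt\kappa/(2\pi)$ comes from orders above $\alpha_*$ and agrees with
\cite[Theorem 1.4]{AFM}. The part $1/(2\pi)$ comes from orders below $\alpha_*$,
where the series $\sum_kp_k^{2\alpha-1}$ in the usual asymptotic variance
diverges.
\end{rem}

\begin{rem}
The biases of the two estimators cancel, and the proofs use this. We make no
claim about crossings of one estimated profile with the true profile.
\end{rem}

\section{Some examples}
From now on we write $L=\log n$ and $\Lambda=\log\log n$.

\begin{exa}
Consider a Zipf distribution, $p_k\sim Ck^{-\beta}$ with $\beta>1$. For
$\rho=1/\beta$ we have $p_k^\rho\sim C^\rho/k$, so
$U(s+u)-U(s)=C^\rho u/\beta+o(u)$ uniformly in $s$. Theorem \ref{thm3} applies
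with $\kappa=1$ and gives
$$
\frac{Z_n}{\log\log n}\xrightarrow{\ \pp\ }\frac1\pi .
$$
The exponent $\beta$ does not affect the limit. It determines the order
$\alpha_*=(\beta+1)/(2\beta)$ at which the crossings accumulate. The leading term
is still below $1$ at $n=10^{10}$, which is consistent with the observation in
\cite{Le}.
\end{exa}

\begin{exa}
Let $p_k\asymp k^b\exp(-ck^\gamma)$, where $b\in\mathbb R$, $c>0$ and
$0<\gamma\le1$. Take $\rho=0$ and $\kappa=1/\gamma$. For large $s$, the inverse
$\psi$ of $k\mapsto ck^\gamma-b\log k$ satisfies
$\psi'(s)\sim\kappa c^{-\kappa}s^{\kappa-1}$, and
$U(s)=\psi(s)+O(s^{\kappa-1})$. Thus \eqref{reg} holds, $\alpha_*=1/2$, and
$$
\frac{Z_n}{\log\log n}\xrightarrow{\ \pp\ }\frac{1+\gamma^{-1/2}}{2\pi}.
$$
This covers discrete Weibull distributions of shape at most one. For the
geometric, negative binomial and logarithmic series distributions, $\gamma=1$ and
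the limit is again $1/\pi$.
\end{exa}

\begin{exa}
Let $p_k=C\exp(-(\log k)^a)$ with $a>1$. This tail lies between the previous two,
but it produces many more crossings:
\begin{equation}\label{logn}
\frac{Z_n}{(\log n)^{1/(2a)}}\xrightarrow{\ \pp\ }\frac{\sqrt{a-1}}{\pi}.
\end{equation}
Since $p_k/p_{k+1}\to1$, by Theorem \ref{thm1} it suffices to evaluate $\ell_n$.
Put $\gamma=1/a$, $s_k=(\log k)^a$, $L'=\log(Cn)$ and $t=2x-1$. Then $v_n(x)$ is
the variance of the law with weights $e^{-ts_k}$ at the points $s_k\le L'$ and
one further weight $O(\exp((L')^\gamma-tL'))$ at $L'$. The interval $[s,s+1]$
contains $(1+o(1))\gamma s^{\gamma-1}e^{s^\gamma}$ points $s_k$. Let
$t(\sigma)=\gamma\sigma^{\gamma-1}$ and fix a small $\eta>0$.

For $t=t(\sigma)$ and $s=\sigma u$ we have
$s^\gamma-ts=\sigma^\gamma(u^\gamma-\gamma u)$, which is maximal at $u=1$.
Laplace's method gives $v_n\sim1/|t'(\sigma)|$ as $\sigma\to\infty$, uniformly
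for $\sigma\le(1-\eta)L$. Also, $v_n$ is bounded when $t$ exceeds a positive
constant. So the range $t\ge t((1-\eta)L)$ contributes to $\ell_n$ the amount
$$
\frac{1+o(1)}{2\pi}\int_0^{(1-\eta)L}|t'(\sigma)|^{1/2}d\sigma
\sim\frac{\sqrt{a-1}}{\pi}\big((1-\eta)L\big)^{\gamma/2}.
$$
The range $t((1+\eta)L)\le t\le t((1-\eta)L)$ has length $O(\eta L^{\gamma-1})$,
and $\int v_n\,dx\le L/2$. By the Cauchy--Schwarz inequality it contributes
$O(\sqrt\eta\,L^{\gamma/2})$. In the remaining range,
$d=t(L')-t\ge c_\eta L^{\gamma-1}$, and concavity gives
$$
s^\gamma-ts\le (L')^\gamma-tL'-d(L'-s).
$$
Hence, for a large constant $C_1$, the points $s<L'-C_1\Lambda/d$ have total
probability at most $L^{-2}$. It follows that $v_n=O(\Lambda^2/d^2)$, and this
range contributes $O(\Lambda^2)$. Letting $\eta\to0$ proves \eqref{logn}.
\end{exa}

\begin{exa}\label{extremal}
Let $L_j=2^{4^j}$ for $j\ge1$. For each integer $s\ge1$, take $\nu_s$ letters of
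probability $ce^{-s}$, where
$$
\nu_s=\begin{cases}\lceil \exp(s-s^2/L_j)\rceil&\text{if } L_j^{3/4}\le s\le L_j
\text{ for some } j,\\ 1&\text{otherwise}.\end{cases}
$$
A normalizing constant $c$ exists because $\sum_jL_j\exp(-L_j^{1/2})<\infty$, and
\eqref{gap} holds because $p_k/p_{k+1}\le e$. Since $L_{j+1}^{1/2}=L_j^2$, we
also have $\sum_{s>L_j}\nu_se^{-s}=O(e^{-L_j})$.

Take $n=\lceil e^{L_j}/c\rceil$ and fix $x\in(0,1)$. For $i\ge0$, the letters
with $s=L_j-i$ have $y_k=i+o(1)$ and contribute $(1+o(1))\nu_se^{(2x-1)i}$ to
$V_n(x)$. For $0\le i\le L_j-L_j^{3/4}$, ignoring the rounding, this is
$$
(1+o(1))\exp\big(x^2L_j-(i-xL_j)^2/L_j\big).
$$
The rounding and all other letters together contribute at most
$\exp((2x-1)^+L_j+o(L_j))$. This is exponentially smaller, because
$x^2>(2x-1)^+$. Therefore $v_n(x)\sim L_j/2$, and Fatou's lemma gives
\begin{equation}\label{ext}
\ell_n\ge\frac{1-o(1)}{\pi\sqrt2}\sqrt{\log n}
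\end{equation}
along this subsequence. Each stretch $L_j^{3/4}\le s\le L_j$ follows Preston's
canonical lognormal curve \cite{Pr}: the number $\exp(s-s^2/L_j)$ of species is
Gaussian in $s$, and the curve $\exp(-s^2/L_j)$ of individuals peaks where that
number falls to one.
\end{exa}

\section{Proofs of main results}
Throughout, $n$ is large, and $c,C$ denote positive constants that may depend on
$\mathbf P$ but not on $n$. The number of distinct zeros of $F$ in $I$ is denoted
by $Z(F,I)$. Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables.
For $B\subset\nn$ and $z\in\mathbb C$, with the convention $0^z=0$, put
$$
D_B(z)=\sum_{k\in B}(N_k^z-M_k^z),\qquad
G_B(z)=\sum_{k\in B}\sqrt{w_k}\,e^{zy_k}\xi_k ,
$$
$$
V_B(x)=\sum_{k\in B}w_ke^{2xy_k},\qquad \Phi_B=\tfrac12\log V_B,\qquad
\ell_B(I)=\frac1\pi\int_I\sqrt{\Phi_B''/2}.
$$
Write $D=D_\nn$. Then $V_\nn=V_n$, $\ell_\nn([0,1])=\ell_n$, and $Z_n$ differs
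from $Z(D,[0,\infty))$ by at most $2$. The $y_k$ take finitely many values, all
in $[0,L]$. So $G_B$ is a finite exponential sum with
$\ee|G_B(z)|^2=V_B(\re z)$, and $\Phi_B$ is convex with $0\le\Phi_B'\le L$. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\ell_B([a,b])\le\frac1{\pi\sqrt2}\sqrt{(b-a)(\Phi_B'(b)-\Phi_B'(a))}.
\end{equation}

We first recall three known results.
\begin{lem}\label{EK}\cite[Theorem 3.1]{EK}
For nonempty $B$ and any interval $I$, $\ee Z(G_B,I)=\ell_B(I)$. The number
$\pi\ell_B(I)$ is the length of the curve
$(\sqrt{w_k}\,e^{xy_k-\Phi_B(x)})_{k\in B}$, $x\in I$, on the unit sphere.
\end{lem}

\begin{lem}\label{KR}\cite{Ro}
Let $\mathcal L(X,t)=\sup_u\pp(u\le X\le u+t)$. There is an absolute constant $C$
such that, for independent $X_1,\ldots,X_m$ and $t>0$,
$$
\mathcal L\Big(\sum_iX_i,t\Big)\le C\Big(\sum_i(1-\mathcal L(X_i,t))\Big)^{-1/2}.
$$
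\end{lem}

\begin{lem}\label{BE}\cite{Go}
If $X_1,\ldots,X_m$ are i.i.d.\ with mean $0$ and variance $1$, then the $L^1$
distance between the distribution functions of $m^{-1/2}\sum_iX_i$ and of $\xi_1$
is at most $m^{-1/2}\ee|X_1|^3$.
\end{lem}

We also use three standard facts about an analytic function $F$.
\begin{itemize}
\item[(A)] On a compact subset of a domain $\mathcal U$, each of $|F|^2$,
$|F'|^2$ and $|F''|^2$ is at most a constant times $\int_{\mathcal U}|F|^2$.
\item[(B)] For $r<R$, the number of zeros in $|z-z_0|\le r$ is at most
$\log(\max_{|z-z_0|=R}|F(z)/F(z_0)|)/\log(R/r)$. This is Jensen's inequality.
\item[(C)] Given a domain $\mathcal U$, a compact $I\subset\mathcal U$, a point
$z_0\in\mathcal U$ and $b>0$, the number $Z(F,I)$ is bounded over all $F$ with
$\int_{\mathcal U}|F|^2\le b$ and $|F(z_0)|\ge1/b$. This follows from the
theorems of Montel and Hurwitz.
\end{itemize}

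Until the end of Lemma \ref{var}, a nonempty $B$ is fixed and omitted from the
notation. For $u\le u'$, the correlation of $G(u)$ and $G(u')$ is
$e^{-\delta(u,u')}$, where
\begin{equation}\label{delta}
\delta(u,u')=\Phi(u)+\Phi(u')-2\Phi\Big(\frac{u+u'}2\Big)
=\int_u^{u'}\min(s-u,u'-s)\Phi''(s)\,ds .
\end{equation}

\begin{defn}
An interval $I=[u-r,u+r]$ is \emph{$K$-flat} if $|\Phi-A|\le K$ on
$4I=[u-4r,u+4r]$ for some real affine function $A$. The \emph{blocks} of an
interval $[a,b]\subset[0,2]$ are obtained by cutting it at the distances
$\frac{b-a}2(\frac23)^j$, $j=0,1,\ldots$, from each endpoint, stopping at the
first distance not exceeding $1/L$.
\end{defn}

There are $O(\Lambda)$ blocks. Each block $I$ satisfies $4I\subset[a,b]$ or has
length at most $1/L$, and in the latter case it is $2$-flat. Hence, if $\Phi$ is
within $K\ge2$ of an affine function on $[a,b]$, then all blocks are $K$-flat. If
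$b-a\ge1/L$, then all blocks have length at least $1/(3L)$.

The use of Jensen's inequality in the next lemma is standard (see
\cite{AFM,DNV}). The idea of comparing zeros by excluding nearly double zeros is
also known for random polynomials (see \cite{NNV}).

\begin{lem}\label{local}
Let $I=[u-r,u+r]$ be $K$-flat. The following hold with constants depending only
on $K$.

{\rm(i)} $\ee Z(G,I)^4\le C$.

{\rm(ii)} Let $R$ be a random analytic function on $|z-u|<2r$, real on the real
axis and possibly dependent on $G$, with $\ee|R(z)|^2\le\varepsilon^2V(\re z)$.
Outside an event of probability at most $C\varepsilon^{1/4}$, we have
$Z(G+R,I)=Z(G,I)$, and all these zeros are simple and interior to $I$.

{\rm(iii)} If $I'$ is $K$-flat with centre $u'\ge u$, then
$$
|\Cov(Z(G,I),Z(G,I'))|\le Ce^{-\delta(u,u')/48}.
$$
\end{lem}

\begin{proof}
Put $g(\zeta)=(Ge^{-A})(u+r\zeta)$. Then $e^{-2K}\le\ee|g(\zeta)|^2\le e^{2K}$
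for $|\zeta|\le4$. By (A), $\max_{|\zeta|=3}|g|$ and $\max_{[-1,1]}|g''|$ have
bounded second moments. As $g(0)$ is Gaussian, (i) follows from (B).

For (ii), assume $0<\varepsilon\le1$, and put $\tau=\varepsilon^{3/4}$ and
$\tilde R(\zeta)=(Re^{-A})(u+r\zeta)$. Suppose that $|g|\le\tau$ and
$|g'|\le\tau$ at some point of $[-1,1]$. Then either
$\max_{[-1,1]}|g''|>\tau^{-1/3}$, or $|g|\le3\tau$ on a subinterval of length
$\tau^{2/3}$. The expected measure of $\{|g|\le3\tau\}\cap[-1,1]$ is at most
$C\tau$, so both alternatives have probability at most $C\tau^{1/3}$. Together
with (A), this shows that outside an event of probability
$C(\tau^{1/3}+\varepsilon^2/\tau^2)\le C\varepsilon^{1/4}$ we have
$|g(\pm1)|>\tau$ and
$$
|g|\vee|g'|>\tau>|\tilde R|\vee|\tilde R'|\quad\text{on }[-1,1].
$$
All zeros of $g$ and $g+\tilde R$ in $[-1,1]$ then lie in $\{|g|\le\tau\}$. On
each component of this set, $g$ runs monotonically between $-\tau$ and $\tau$,
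and each of the two functions has exactly one zero, which is simple.

For (iii), let $\varrho=e^{-\delta(u,u')}$ and $\pi_k(x)=w_ke^{2xy_k}/V(x)$, so
that $\sum_{k\in B}\sqrt{\pi_k(u)\pi_k(u')}=\varrho$. Split $B$ into
$B_1=\{k\in B:\pi_k(u)\ge\pi_k(u')\}$ and $B_2=B\setminus B_1$. Then
$$
V_{B_2}(u)\le\varrho V(u),\qquad V_{B_1}(u')\le\varrho V(u').
$$
The function $V_{B_2}e^{-2A}$ is log-convex or zero, and it is at most $e^{2K}$
at $u\pm4r$. Hence $V_{B_2}\le C\varrho^{1/2}V$ on $[u-2r,u+2r]$. The same
argument applies to $B_1$ and $I'$. By (ii), outside an event of probability
$\beta\le C\varrho^{1/16}$, the pair $(X,X')=(Z(G,I),Z(G,I'))$ equals the
independent pair $(Z(G_{B_1},I),Z(G_{B_2},I'))$. Thus
$|\Cov(X\wedge T,X'\wedge T)|\le3T^2\beta$ for every $T>0$. By (i), the
truncation changes the covariance by at most $C/T$. Take $T=\varrho^{-1/48}$.
\end{proof}

\begin{lem}\label{var}
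For $[a,b]\subset[0,2]$, we have
$\Var Z(G,[a,b])\le C(1+\ell([a,b]))\Lambda^2$.
\end{lem}

\begin{proof}
Choose $a=u_0<\cdots<u_m=b$ with $\delta(u_{i-1},u_i)=1$ for $i<m$ and
$\delta(u_{m-1},u_m)\le1$. On each of the first $m-1$ pieces, the curve in Lemma
\ref{EK} has length at least $\arccos(e^{-1})>1$. Hence
$m\le1+\pi\ell([a,b])$. On each piece, the chord of $\Phi$ minus $\Phi$ is
concave, nonnegative, and at most $1/2$ at the midpoint, so it is at most $1$.
The $O(\Lambda)$ blocks of each piece are therefore $2$-flat. By \eqref{delta},
centres of blocks in pieces $i$ and $j$ satisfy $\delta\ge|i-j|-1$. Summing the
bounds of Lemma \ref{local}(iii) completes the proof.
\end{proof}

We next remove the dependence between the counts. Under a new probability $\qq$,
let $N_k,M_k$, $k\ge2$, be independent Poisson variables with means $\lambda_k$.
Let $E_n$ be the event that $n-\sum_{k\ge2}N_k$ and $n-\sum_{k\ge2}M_k$ both lie
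within $n^{2/3}$ of $\lambda_1$. Define $N_1,M_1$ to be these two numbers on
$E_n$, and to be $0$ otherwise. The multinomial law is the law of independent
Poisson variables conditioned on their sum. So the density of $(N_k)_{k\ge2}$
under $\pp$ with respect to $\qq$ is at most
$$
\frac{\max_j e^{-\lambda_1}\lambda_1^j/j!}{e^{-n}n^n/n!}\le C .
$$
Since $\pp(E_n)\to1$, we have, uniformly over events $E$ determined by the counts,
\begin{equation}\label{transfer}
\pp(E)\le C\,\qq(E)+o(1).
\end{equation}
Bounds in probability thus pass from $\qq$ to $\pp$. Unless stated otherwise, we
now work under $\qq$.

\begin{lem}\label{couple}
The $\xi_k$ can be chosen so that the triples $(N_k,M_k,\xi_k)$, $k\ge2$, are
independent and the following holds. For each fixed $T$, uniformly over sets $B$
containing $1$ and over $|z|\le T$, with $x=\re z$,
\begin{equation}\label{approx}
\ee|D_B(z)-\sqrt2\,zG_B(z)|^2\le C\big(V_B(x-1/6)+n^{2x-1}\big)
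\end{equation}
and
\begin{equation}\label{second}
\ee|D_B(z)|^2\le CV_B(x).
\end{equation}
\end{lem}

\begin{proof}
Let $k\ge2$ and $\lambda_k\ge1$. The variable $Y_k=(N_k-M_k)/\sqrt{2\lambda_k}$
is a normalized sum of $\lceil\lambda_k\rceil$ i.i.d.\ variables with bounded
standardized moments. By Lemma \ref{BE}, the quantile coupling gives
$\ee|Y_k-\xi_k|\le C\lambda_k^{-1/2}$. The fourth moments are bounded, so
H\"older's inequality yields
\begin{equation}\label{quant}
\ee|Y_k-\xi_k|^2\le C\lambda_k^{-1/3}.
\end{equation}
Take all other $\xi_k$ independent of the counts. For $\lambda_k\ge1$, Taylor's
formula on $|N_k-\lambda_k|\le\lambda_k/2$ and the Poisson tail bound elsewhere
give
$$
\ee|N_k^z-\lambda_k^z-z\lambda_k^{z-1}(N_k-\lambda_k)|^2\le C\lambda_k^{2x-2}.
$$
For $\lambda_k<1$ we have $\ee|N_k^z|^2\le C\lambda_k$. Hence, for all $k\ge2$,
\begin{equation}\label{one}
\ee\big|N_k^z-M_k^z-\sqrt2\,z\sqrt{w_k}\,e^{zy_k}\xi_k\big|^2
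\le Cw_ke^{2(x-1/6)y_k}.
\end{equation}
These errors are independent and centred, so their second moments add.

For the first letter, put $S=\sum_{k\ge2}(N_k-M_k)$. On $E_n$,
$$
N_1^z-M_1^z=-z\lambda_1^{z-1}S\,(1+O(n^{-1/3})).
$$
As $\ee S^4\le Cn^2$ and $\qq(E_n^c)\le C\exp(-cn^{1/3})$, we obtain
\begin{equation}\label{first}
\ee|N_1^z-M_1^z+z\lambda_1^{z-1}S|^2\le Cn^{2x-5/3}.
\end{equation}
In particular, the terms with $k=1$ in $D_B$ and $G_B$ have second moments
$O(n^{2x-1})$. This proves \eqref{approx}. Then \eqref{second} follows, because
$V_B$ is nondecreasing and $V_B(x)\ge\lambda_1^{2x-1}$.
\end{proof}

At orders where \eqref{approx} is not accurate we shall use (B), which requires
lower bounds for $|D|$. We separate the frequent letters from the rare ones by
setting
$$
H=\Lambda^2,\qquad J=e^{9H},\qquad B_0=\{k:\lambda_k>J\},\qquad f=D-D_{B_0}.
$$
Let $\Omega_\nn=\{f\not\equiv0\}$ and $\Omega_{B_0}=\{f\equiv0\}$. For
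$B\in\{\nn,B_0\}$ we have $D=D_B$ on $\Omega_B$. Let $d$ be defined by
$p_1=\cdots=p_d>p_{d+1}$. For large $n$, the set $B_0$ contains $1,\ldots,d+1$.

\begin{lem}\label{ball}
For $x\in(0,2]\setminus\{1\}$ and $\tau>0$,
$$
\qq\Big(|D(x)|\le\tau\sqrt{V_{B_0}(x)}\Big)
\le\frac{C\tau}{x|x-1|}+\frac{C}{\tau^2J^{1/3}} .
$$
\end{lem}

\begin{proof}
Write $D(x)=X_1+X_2+X_3$, where
\begin{align*}
X_1&=f(x)-x\lambda_1^{x-1}\sum_{k\notin B_0}(N_k-M_k),\\
X_2&=\sqrt2\,x\sum_{k\in B_0,\,k\ge2}\sqrt{\lambda_k}\,
(\lambda_k^{x-1}-\lambda_1^{x-1})\xi_k .
\end{align*}
By \eqref{quant}, \eqref{one} and \eqref{first},
$$
\ee X_3^2\le C\sum_{k\in B_0}\big(\lambda_k^{2x-4/3}+n^{2x-2}\lambda_k^{2/3}\big)
+Cn^{2x-5/3}\le CJ^{-1/3}V_{B_0}(x).
$$
The variable $X_2$ is Gaussian and independent of $X_1$. For $k>d$ we have
$|\lambda_k^{x-1}-\lambda_1^{x-1}|\ge c|x-1|\lambda_k^{x-1}$. The first $d$ terms
of $V_{B_0}(x)$ are comparable with the term $k=d+1$. Hence
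$\Var X_2\ge cx^2(x-1)^2V_{B_0}(x)$. The event in the lemma implies
$|X_1+X_2|\le2\tau\sqrt{V_{B_0}(x)}$ or $|X_3|>\tau\sqrt{V_{B_0}(x)}$, and the
bound follows.
\end{proof}

\begin{lem}\label{lower}
Let $B\in\{\nn,B_0\}$, and take $O(\Lambda)$ deterministic subintervals of
$[0,2]$, each of length at least $1/(3L)$. On $\Omega_B$, outside an event of
probability $o(1)$, each of them contains a point $x$ with
$$
|D(x)|\ge e^{-C\Lambda^5}\sqrt{V_B(x)} .
$$
\end{lem}

\begin{proof}
Let $m=\lceil L^2\rceil$ and $\Gamma=\{(j+\frac12)/m:0\le j<2m\}$. On $\Gamma$ we
have $x|x-1|\ge1/(4m)$. By Lemma \ref{ball} and \eqref{second}, with probability
$1-O(m^2e^{-H})$, all $x\in\Gamma$ satisfy
$$
|D(x)|\ge e^{-H}\sqrt{V_{B_0}(x)},\qquad |D_{B_0}(x)|\le e^H\sqrt{V_{B_0}(x)} .
$$
This proves the lemma for $B=B_0$. It also gives $|f|\le2e^{2H}|D|$ on $\Gamma$.
Put $\mu=\sum_{k\notin B_0}(\lambda_k\wedge1)$. Since
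$V_\nn\le V_{B_0}+J^3\mu$ on $[0,2]$, it remains to find, when $f\not\equiv0$, a
point $x\in\Gamma$ in each interval with
\begin{equation}\label{fclaim}
|f(x)|\ge e^{-C\Lambda^5}\sqrt\mu .
\end{equation}

\textbf{Case 1: $\mu\ge\Lambda^3$.} Fix $x\in\Gamma$. The numbers $j^x$, for
integers $0\le j\le2J+1$, are separated by at least $x/(2J+1)>J^{-2}$. For
$k\notin B_0$ we have $\qq(N_k>2J)\le1/2$, and therefore
$$
\mathcal L(N_k^x,J^{-2})\le\max\Big\{\frac12,\ \max_j\qq(N_k=j)\Big\}
\le1-c(\lambda_k\wedge1).
$$
Adding an independent variable does not increase $\mathcal L$, so Lemma \ref{KR}
gives $\mathcal L(f(x),J^{-2})\le C\mu^{-1/2}$. Hence
$$
\qq\big(|f(x)|\le J^{-2}L^{-1}\sqrt\mu\big)\le C(L^{-1}+\mu^{-1/2})
\le C\Lambda^{-3/2}.
$$
A union bound over one grid point in each interval proves \eqref{fclaim}.

\textbf{Case 2: $\mu<\Lambda^3$.} The number of nonzero counts among $N_k,M_k$,
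$k\notin B_0$, has mean and variance at most $2\mu$. Their sum has mean at most
$2J\mu$. So, with probability $1-o(1)$,
$$
f(z)=\sum_{j\in\mathcal J}c_jj^z,\qquad \mathcal J\subset\nn\cap[1,J^2],\quad
|\mathcal J|\le3\Lambda^3,
$$
with nonzero integers $c_j$. If $f\not\equiv0$, choose $j_0\in\mathcal J$. We
eliminate the other terms, as in Tur\'an's power sum method. With
$\mathsf Tf(x)=f(x+1/m)$,
$$
\prod_{j\in\mathcal J\setminus\{j_0\}}(\mathsf T-j^{1/m})f(x)
=c_{j_0}j_0^x\prod_{j\in\mathcal J\setminus\{j_0\}}(j_0^{1/m}-j^{1/m}).
$$
Here $j^{1/m}\le2$ and $|j_0^{1/m}-j^{1/m}|\ge1/(mJ^2)$. Thus, among any
$|\mathcal J|$ consecutive points of $\Gamma$, there is one at which
$$
|f|\ge(3mJ^2)^{-|\mathcal J|}\ge e^{-C\Lambda^5}.
$$
Each interval contains at least $L/3-1\ge|\mathcal J|$ grid points, so
\eqref{fclaim} follows.
\end{proof}

\begin{lem}\label{large}
Under $\pp$, we have $Z(D,[2,\infty))=O_\pp(1)$.
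\end{lem}

\begin{proof}
Fix $T>2$. For $x\ge1$ we have $V_n(x)\le n^{2x-1}$. Apply (C) to
$n^{1/2-z}D(z)$ on $\{\re z>1,\ |z|<T+1\}$ with $z_0=2$, using \eqref{second},
Lemma \ref{ball} and \eqref{transfer}. This gives $Z(D,[2,T])=O_\pp(1)$.

For larger orders we work under $\pp$. Let
$$
\Delta=\sup_k(|\hat p_k-p_k|+|\hat q_k-p_k|),\qquad
S_d=\sum_{k\le d}(\hat p_k-\hat q_k).
$$
Then $\Delta=O_\pp(n^{-1/2})$, and $\sqrt nS_d$ has a nondegenerate normal limit.
Fix $\theta\in(p_{d+1}/p_1,1)$. With probability tending to one,
$\hat p_k\vee\hat q_k\le\theta p_1$ for all $k>d$. For such $k$ and $\alpha\ge2$,
$$
|\hat p_k^{\,\alpha}-\hat q_k^{\,\alpha}|
\le\alpha(\theta p_1)^{\alpha-2}(\hat p_k+\hat q_k)\Delta .
$$
Applying the mean value theorem to the first $d$ terms, we get, uniformly for
$T\le\alpha\le L^2$,
$$
n^{-\alpha}D(\alpha)=\alpha p_1^{\alpha-1}
\big(S_d+O(L^2\Delta^2)+O(\theta^T\Delta)\big).
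$$
So the probability of a zero in $[T,L^2]$ tends to $0$ as first $n\to\infty$ and
then $T\to\infty$.

Finally, with probability tending to one, $N_1\ge\theta^{1/2}np_1$, and the other
$2d-1$ counts $N_2,\ldots,N_d,M_1,\ldots,M_d$ are positive and different from
$N_1$. Let $\Pi$ be the monic polynomial whose roots are their logarithms. Then
$|\Pi(\log N_1)|\ge n^{-2d}$, and
$$
\big|\Pi(\partial_\alpha)D(\alpha)-\Pi(\log N_1)N_1^\alpha\big|
\le2nL^{2d}(\theta np_1)^\alpha .
$$
Hence $\Pi(\partial_\alpha)D$ has no zero in $[L^2,\infty)$. By Rolle's theorem,
$D$ has at most $2d-1$ zeros there.
\end{proof}

\begin{prop}\label{main}
For every $\mathbf P$ and each $B\in\{\nn,B_0\}$, on the event $\Omega_B$,
$$
Z_n=\ell_B([0,1])+O_\pp\Big(\Lambda\sqrt{\ell_B([0,1])}+\Lambda^6\Big).
$$
\end{prop}

\begin{proof}
Write $\Phi=\Phi_B$ and $\Psi(x)=\Phi(x)-(x-\frac12)L$. The function $\Psi$ is
nonincreasing and $\Psi(1)\le0$. Also $\Psi\ge-C$ on $[0,2]$, because $1\in B$.
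Define
\begin{align*}
x_1&=L^{-1}+\max\big(\{0\}\cup\{x\in[0,1]:\Phi(x)-\Phi(-1)\le H\}\big),\\
x_2&=\min\{x\in[0,1]:\Psi(x)\le H\},
\end{align*}
and let $\mathcal E=[0,x_1]\cup[x_2,2]$. By \eqref{transfer} and Lemmas \ref{EK},
\ref{var} and \ref{large}, it suffices to prove that on $\Omega_B$, outside an
event of $\qq$-probability $o(1)$,
\begin{equation}\label{claim1}
Z(D_B,\mathcal E)+\ell_B(\mathcal E)\le C\Lambda^6
\end{equation}
and, if $x_1<x_2$,
\begin{equation}\label{claim2}
Z(D_B,[x_1,x_2])=Z(G_B,[x_1,x_2]).
\end{equation}

\textbf{Proof of \eqref{claim1}.} We have $|\Phi-\Phi(0)|\le H+1$ on $[0,x_1]$
and $|\Psi|\le H$ on $[x_2,2]$. So the $O(\Lambda)$ blocks of these two intervals
are $2H$-flat, and they have length at least $1/(3L)$. Let $I=[u-r,u+r]$ be such
a block, with affine function $A$. Convexity gives $|\Phi'-A'|\le CH/r$ on $I$,
so $\ell_B(I)\le C\Lambda$ by \eqref{cs}.

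The mean value inequality on discs of radius $1/L$ and \eqref{second} give
$$
\ee\sup_{|z|\le3}|D_B(z)|^2e^{-2\Phi(\re z)}\le CL^2 .
$$
Hence, with probability $1-o(1)$, we have $|D_Be^{-A}|\le e^{3H}$ on the disc
$|z-u|\le4r$, simultaneously for all blocks. Lemma \ref{lower} provides a point
of $I$ at which $|D_Be^{-A}|\ge e^{-C\Lambda^5}$. Applying (B) at this point with
radii $2r$ and $3r$ gives $Z(D_B,I)\le C\Lambda^5$. Summing over the blocks
proves \eqref{claim1}.

\textbf{Proof of \eqref{claim2}.} Cut $[x_1,x_2]$ into $O(L)$ intervals
$[u-r,u+r]$ with $2r\le1/(2L)$. They are $1$-flat. For $|z-u|<2r$ and $x=\re z$,
$$
|z|\ge\frac1{2L},\qquad \Psi(x)\ge H-1,\qquad \Phi(x)-\Phi(-1)\ge H .
$$
By convexity, the last inequality implies $\Phi(x)-\Phi(x-1/6)\ge H/18$. Thus, by
\eqref{approx}, the function $R(z)=D_B(z)/(\sqrt2\,z)-G_B(z)$ satisfies the
hypothesis of Lemma \ref{local}(ii) with $\varepsilon^2=CL^2e^{-H/9}$. Since
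$L\varepsilon^{1/4}\to0$, a union bound proves \eqref{claim2}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
If $f\equiv0$, then $f(1)=\sum_{k\notin B_0}(N_k-M_k)=0$. Conditioning on all
counts in this sum except one, we get
\begin{equation}\label{cancel}
\qq(f\equiv0)\le C\lambda_k^{-1/2}\quad\text{for every } k\notin B_0 .
\end{equation}
Let $k$ be the first index outside $B_0$. Then $p_{k-1}>J/n$, so \eqref{gap}
gives $\lambda_k\ge JL^{-C}\to\infty$. By \eqref{transfer},
$\pp(\Omega_\nn)\to1$, and Proposition \ref{main} with $B=\nn$ gives the theorem.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
By \eqref{cs}, $\ell_B([0,1])\le\sqrt L/(\pi\sqrt2)$ for both choices of $B$. The
events $\Omega_\nn$ and $\Omega_{B_0}$ are complementary, so Proposition
\ref{main} gives (i). Part (ii) follows from (i), Theorem \ref{thm1} and the
bound \eqref{ext} in Example \ref{extremal}.

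For (iii), let $\nu_s=\#\{k:e^{-s}\le p_k<e^{1-s}\}$ for $s\in\nn$, and put
$$
\rho=\limsup_{s\to\infty}\frac{\log\nu_s}{s}\in[0,1],\qquad
\alpha_*=\frac{1+\rho}2 .
$$
Let $s\to\infty$ along a sequence attaining the upper limit, and take
$n=\lceil se^s\rceil$. Then at least $n^{\rho-o(1)}$ letters have
$s\le\lambda_k\le3s$. These letters lie outside $B_0$, so $\pp(\Omega_\nn)\to1$
by \eqref{cancel}. They also show that $\Phi=\Phi_\nn$ satisfies
$\Phi(-1)\ge(\rho/2-o(1))L$.

For fixed $x>\alpha_*$ we have $V_n(x)\asymp n^{2x-1}$. Indeed, this is clear for
$x\ge1$, and for $x<1$ it follows from
$V_n(x)\le n^{2x-1}\sum_kp_k^{2x-1}$, where the series converges. Since $\Phi$ is
nondecreasing, we conclude that
$$
\frac{\Phi(x)}L\to\max\Big\{\frac\rho2,\ x-\frac12\Big\},\qquad -1\le x\le2 .
$$
By convexity, $\Phi'/L$ tends to $0$ on $(-1,\alpha_*)$ and to $1$ on
$(\alpha_*,2)$. Cut $[0,3/2]$ at $\alpha_*\pm\eta$ and apply \eqref{cs} to the
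three pieces. This gives $\limsup\ell_n/\sqrt L\le\sqrt\eta/\pi$ for every small
$\eta>0$. Proposition \ref{main} now gives (iii).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
We take $B=\nn$ and write $G=G_\nn$, $t=2(x-\alpha_*)$, $\bar t=|t|\vee L^{-1}$
and $\kappa_1=\kappa\wedge1$.

\textbf{Step 1: evaluation of $\ell_n$.} By \eqref{reg}, there is $u_0$ such that
\begin{equation}\label{unit}
U(s+u_0)-U(s)\asymp(1+s)^{\kappa-1},\qquad s\ge0 .
\end{equation}
Let $U_n$ be the measure $dU$ restricted to $[0,L]$, with an additional atom at
$L$ of mass
$$
n^{1-\rho}\sum_{p_k<1/n}p_k=\int_{(L,\infty)}e^{-(1-\rho)(s-L)}dU(s)
=O(L^{\kappa-1}).
$$
Then $V_n(x)=n^{2x-1}W(t)$, where $W(t)=\int e^{-ts}U_n(ds)$. Moreover, $v_n(x)$
is the variance of $s$ under the law $e^{-ts}U_n(ds)/W(t)$. Summing \eqref{unit}
over intervals of length $u_0$ gives
\begin{equation}\label{W}
W(t)\asymp\begin{cases}\bar t^{\,-\kappa},&0\le t\le4,\\
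e^{-tL}L^{\kappa-1}\bar t^{\,-1},&-4\le t\le0 .\end{cases}
\end{equation}
The same summation shows that, under this law, $\bar ts$ has a bounded third
moment for $t\ge0$, and so does $\bar t(L-s)$ for $t\le0$. In particular,
$v_n(x)\le C\bar t^{\,-2}$.

Now let $t\to0$ with $|t|L\to\infty$. For fixed $\sigma>0$, \eqref{reg} gives
$$
|t|^\kappa U(\sigma/|t|)\to c_0\sigma^\kappa,\qquad
|t|L^{1-\kappa}\big(U(L)-U(L-\sigma/|t|)\big)\to c_0\kappa\sigma .
$$
The additional atom has vanishing probability by \eqref{W}. Hence, for $t>0$, the
variable $ts$ converges in law to a Gamma variable of shape $\kappa$. For $t<0$,
the variable $|t|(L-s)$ converges in law to a standard exponential variable. By
the moment bounds, $t^2v_n(x)$ tends to $\kappa$ and to $1$, respectively. Since
$dx=dt/2$, integration gives
$$
\ell_n\sim\frac{\sqrt\kappa+1}{2\pi}\log L .
$$
The orders outside $I_\eta=[\alpha_*-\eta,\alpha_*+\eta]$ contribute $O(1)$ to
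$\ell_n$ for each fixed $\eta>0$.

\textbf{Step 2: zeros in $I_\eta$.} Fix $0<\eta<\min\{1/24,1-\alpha_*\}$. For
$|t|\le1/6$, \eqref{W} gives
\begin{equation}\label{err}
\frac{V_n(x-1/6)+n^{2x-1}}{V_n(x)}\le C\,\frac{e^{-tL}L^{\kappa-1}+1}{W(t)}
\le C\bar t^{\,\kappa_1}.
\end{equation}
Cut $I_\eta$ at $\alpha_*$ and at $\alpha_*\pm\eta(2/3)^j$, $j=0,1,\ldots$,
stopping at the first $j$ with $\eta(2/3)^j\le1/L$. Number the resulting
intervals on each side $0,1,\ldots$, starting from the outside. By \eqref{W},
they are $K$-flat with $K$ independent of $n$ and $\eta$. By \eqref{approx} and
\eqref{err}, Lemma \ref{local}(ii) applies on the $j$th interval to
$R(z)=D(z)/(\sqrt2\,z)-G(z)$, with $\varepsilon^2=C(\eta(2/3)^j)^{\kappa_1}$.
Summing over $j$, we find that outside an event of probability at most
$C\eta^{\kappa_1/8}$,
\begin{equation}\label{equal}
Z(D,I_\eta)=Z(G,I_\eta),\quad\text{and all these zeros are simple}.
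\end{equation}
By \eqref{W}, the centres of the $i$th and $j$th intervals on the same side of
$\alpha_*$ satisfy $e^{-\delta}\le C(2/3)^{\kappa_1|i-j|/2}$. Lemma
\ref{local}(iii) then shows that the number of zeros of $G$ on each side has
variance $O(\Lambda)$. With Lemma \ref{EK} and Step 1, this gives
\begin{equation}\label{gauss}
Z(G,I_\eta)=\ell_n+O_\qq(\sqrt\Lambda).
\end{equation}

\textbf{Step 3: zeros outside $I_\eta$.} Let $\tau=\eta^{\kappa_1/3}$. At the two
points $x=\alpha_*\pm\eta$, \eqref{approx} and \eqref{err} give
$$
\qq\big(|D(x)|\le\tau\sqrt{V_n(x)}\big)\le C\tau+C\eta^{\kappa_1}\tau^{-2}
\le C\eta^{\kappa_1/3}.
$$
By \eqref{W}, with constants depending on $\eta$,
$$
V_n(x)\asymp\begin{cases}n^\rho L^{\kappa-1},&-1/2<x<\alpha_*-\eta/2,\\
n^{2x-1},&\alpha_*+\eta/2<x<5/2 .\end{cases}
$$
Consider the two rectangles with these real parts and with $|\im z|<1$. Using
\eqref{second}, apply (C) to $(n^\rho L^{\kappa-1})^{-1/2}D(z)$ on the first and
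to $n^{1/2-z}D(z)$ on the second, with $z_0=\alpha_*-\eta$ and $z_0=\alpha_*+\eta$
respectively. We obtain a constant $C_\eta$ such that, for large $n$,
\begin{equation}\label{out}
\qq\big(Z(D,[0,2]\setminus I_\eta)>C_\eta\big)\le C\eta^{\kappa_1/3}.
\end{equation}
The constants $C$ in the exceptional probabilities for \eqref{equal} and
\eqref{out} do not depend on $\eta$, and $\eta$ may be taken arbitrarily small.
Also, the number of zeros outside $I_\eta$ is nonincreasing in $\eta$. Both
remaining assertions therefore follow from \eqref{equal}, \eqref{gauss},
\eqref{out}, \eqref{transfer} and Lemma \ref{large}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor1}}]
Since $\ell_n\to\infty$ and $\eta$ is arbitrary, \eqref{equal}, \eqref{gauss} and
\eqref{transfer} show that $D$ has a simple zero in $(0,1)$ with
$\pp$-probability tending to one. The difference of the two estimated Hill
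numbers changes sign at such a zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFM} M. Aymone, S. Fr\'ometa and R. Misturini, How many real zeros does
a random Dirichlet series have? arXiv:2302.00616.
\bibitem{DNV} Y. Do, O. Nguyen and V. Vu, Roots of random polynomials with
coefficients of polynomial growth. \emph{Ann. Probab.} 46 (2018), 2407--2494.
\bibitem{EK} A. Edelman and E. Kostlan, How many zeros of a random polynomial are
real? \emph{Bull. Amer. Math. Soc.} 32 (1995), 1--37.
\bibitem{GFA} M. Gerlach, F. Font-Clos and E. G. Altmann, Similarity of symbol
frequency distributions with heavy tails. \emph{Phys. Rev. X} 6 (2016), 021009.
\bibitem{Go} L. Goldstein, Bounds on the constant in the mean central limit
theorem. \emph{Ann. Probab.} 38 (2010), 1672--1689.
\bibitem{GZ} M. Grabchak and Z. Zhang, Asymptotic normality for plug-in
estimators of diversity indices on countable alphabets. \emph{J. Nonparametr.
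Stat.} 30 (2018), 774--795.
\bibitem{Hill} M. O. Hill, Diversity and evenness: a unifying notation and its
consequences. \emph{Ecology} 54 (1973), 427--432.
\bibitem{JPSZ} G. Jindal, A. Pandey, H. Shukla and C. Zisopoulos, How many zeros
of a random sparse polynomial are real? arXiv:1911.02540.
\bibitem{Kac} M. Kac, On the average number of real roots of a random algebraic
equation. \emph{Bull. Amer. Math. Soc.} 49 (1943), 314--320.
\bibitem{Le} T. Leinster, \emph{Entropy and Diversity: The Axiomatic Approach}.
Cambridge University Press, 2021.
\bibitem{NNV} H. Nguyen, O. Nguyen and V. Vu, On the number of real roots of
random polynomials. \emph{Commun. Contemp. Math.} 18 (2016), 1550052.
\bibitem{Ng} N. D. V. Nguyen, Logarithmic variance of the number of real zeros of
generalized Kac polynomials. arXiv:2611.39912.
\bibitem{PT} G. P. Patil and C. Taillie, Diversity as a concept and its
measurement. \emph{J. Amer. Statist. Assoc.} 77 (1982), 548--561.
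\bibitem{Pr} F. W. Preston, The canonical distribution of commonness and rarity:
Part I. \emph{Ecology} 43 (1962), 185--215.
\bibitem{Ro} B. A. Rogozin, An estimate for concentration functions.
\emph{Theory Probab. Appl.} 6 (1961), 94--97.
\bibitem{To} B. T\'othm\'er\'esz, Comparison of different methods for diversity
ordering. \emph{J. Veg. Sci.} 6 (1995), 283--290.
\bibitem{YM} Z. H. Yu and Y. Miao, Moderate deviation principle for plug-in
estimators of diversity indices on countable alphabets. arXiv:2508.12382.
\bibitem{YM2} Z. H. Yu and Y. Miao, Berry--Esseen bounds for estimators of
entropy and diversity indices on countable alphabets. arXiv:2604.11489.
\end{thebibliography}

\end{document}
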